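# On the Densities at Which Plug-in Bandwidth Selectors Are Parametrically Efficient

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Root-$n$ plug-in bandwidth selectors are compared with the best selector that knows the underlying density up to location and scale. Among univariate densities with four square integrable derivatives, those at which the two asymptotic variances coincide are characterized by a fourth order differential equation. Such densities are shown to exist. For each $1<p\le 2$ there is exactly one symmetric shape with tails of order $|x|^{-p}$, and the common variance is $2/\{5(p-1)\}$. Conversely, every such density is positive and analytic and has exact power tails, with an exponent bounded by an absolute constant. It is determined, up to location and scale, by that exponent and the ratio of its two tail constants. Smooth compactly supported densities come arbitrarily close to full efficiency but never reach it.

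## 1. Introduction

The simplest way to choose the bandwidth of a kernel density estimator is to assume that the density has a given reference shape and to estimate only its scale. See Silverman (1986) for this rule. Plug-in methods estimate the relevant functionals of the density nonparametrically, and keep the reference density only for choosing pilot bandwidths.

Song, Seog and Cho (1991) constructed two plug-in selectors with relative error of order $n^{-1/2}$, and Hall, Sheather, Jones and Marron (1991) independently obtained essentially the first of them. Hall and Marron (1991) showed that this rate cannot be improved. Fan and Marron (1992) showed that the limiting variance is also the best possible over nonparametric neighborhoods of the true density.

The two selectors of Song, Seog and Cho differ only in how far they trust the reference density. In their simulation, the more trusting one does better when the reference is correct. Trusting it completely does better still: at the normal density, the normal reference rule has about 30% of the asymptotic variance of either plug-in selector. This suggests a question. *Is there a reference density which, even when it is exactly right, gives no advantage over the plug-in selector?*

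In this paper we show that there is a continuum of such densities, and we describe the form that all of them must have, assuming four square integrable derivatives. At these densities the Fan–Marron bound is already the bound for a location-scale family. The plug-in selector is then optimal even against competitors who are told the shape.

The question is one of adaptation in the sense of Stein (1956) and Bickel (1982). It also resembles the characterization of distributions by their maximum likelihood estimators, as in Teicher (1961). Recently, Hjort (2026) has studied bandwidth selectors built around a normal start, and Byholt and Hjort (2026) have compared the kernel estimator with the fitted normal density in finite samples. We know of no earlier work on the densities considered here.

The inequality from which we start is the usual information inequality, and the new part is the analysis of its equality case. The existence proof uses topological shooting with a monotone energy, a standard method for fourth order equations. See Bernis, Peletier and Williams (1992) and Peletier and Troy (2001).

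In Section 2, we define the efficiency of the plug-in method. The results and their proofs are given in Section 3. Section 4 compares the efficiencies of some particular densities.

## 2. Plug-in Method and Reference Rule

### 2-1. Mathematical Formulation and Notations

Let $X_1,\dots,X_n$ be independent observations with density $f$. Let $h_{MISE}=h_{MISE}(f)$ minimize the mean integrated squared error of the kernel estimator with a fixed second order kernel. We write $R(g)=\int g^2$.

Let $\mathcal W^k$ be the class of functions whose weak derivatives of orders $0,\dots,k$ are square integrable, and let $\mathcal D$ be the set of densities in $\mathcal W^4$. For $f\in\mathcal D$, the functions $f,f',f'',f'''$ are continuous and vanish at infinity. We shall use Glaeser's inequality, which holds for any nonnegative $C^2$ function on the line:
$$g'(x)^2\le 2g(x)\sup|g''|. \tag{2.1}$$

According to Theorem 3.2 of Song, Seog and Cho (1991), their selector $\hat h=\hat h_{prop1}$ satisfies
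$$n^{1/2}(\hat h/h_{MISE}-1)\to N\{0,\sigma^2(f)\}, \tag{2.2}$$
where
$$\sigma^2(f)=\frac4{25}\left\{\frac{\int (f^{(4)})^2f}{R(f'')^2}-1\right\}=\frac{4\,\mathrm{Var}f^{(4)}(X)}{25\,R(f'')^2}.$$
The square on $R(f'')$ is missing in their printed formula. They assume a square integrable second derivative, Hölder smoothness of total order above $4.25$, and a root-$n$ consistent pilot scale estimator. We apply (2.2) only to densities in $\mathcal W^6$, which have Hölder smoothness $5.5$. Our theorems concern the functional $\sigma^2$ itself, and so apply to every selector with the limit (2.2).

### 2-2. Reference Rule

Suppose that $f(x)=g\{(x-c)/\lambda\}/\lambda$ with $g$ known. Then $h_{MISE}(f)=\lambda\,h_{MISE}(g)$, so the relative error of a bandwidth selector is the relative error of an estimator of $\lambda$. Put
$$s_c(x)=1+(x-c)\frac{f'(x)}{f(x)},\qquad I_c(f)=\int_{f>0}s_c^2f,\qquad I(f)=\inf_c I_c(f).$$
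The quantity $I(f)$ is the Fisher information for $\log\lambda$ when the location is unknown. Thus $1/I(f)$ is the variance bound for a selector that knows the shape.

If $f\in\mathcal D$ and some $I_c(f)$ is finite, then (2.1) gives $\int f'^2/f<\infty$. In that case $I_c(f)$ is a quadratic polynomial in $c$, and the infimum is attained.

**Definition 2.1.** The *efficiency of the plug-in method* at $f\in\mathcal D$ is
$$e(f)=\{\sigma^2(f)I(f)\}^{-1},$$
with $e(f)=0$ if $I(f)=\infty$. The density $f$ is called *efficient* if $e(f)=1$.

The efficiency is unchanged by a change of location or scale.

## 3. The Efficient Densities

### 3-1. The Efficient Densities

The efficient densities are governed by the equation
$$F^{(4)}(x)=p+x\,\frac{F'(x)}{F(x)}. \tag{3.1}$$

**Theorem 3.1.** Let $f\in\mathcal D$. Then $e(f)\le1$. Equality holds if and only if there are $c\in\mathbb R$, $\kappa>0$ and $p>1$ such that $F(x)=f(c+x)/\kappa$ is positive and satisfies (3.1) on the whole line. In that case the following hold.

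1. $\sigma^2(f)=1/I(f)=2/\{5(p-1)\}$.
2. The density $f$ is real analytic and belongs to $\mathcal W^6$. There are constants $A_+,A_-\in(0,\infty)$ such that $f(x)\sim A_\pm|x|^{-p}$ as $x\to\pm\infty$.
3. The exponent is bounded by an absolute constant, namely $p<300$.
4. The numbers $p$ and $A_+/A_-$ determine $f$ among efficient densities, up to location and scale. If $A_+=A_-$, then $f$ is symmetric.

**Theorem 3.2.** For every $1<p\le2$ there is a symmetric efficient density $g_p$ with tail exponent $p$. It is unique up to location and scale.

Equivalently, every number in $[2/5,\infty)$ is the value of $\sigma^2$ for exactly one symmetric efficient shape.

**Corollary 3.1.** Let $g$ be an efficient density, and let the sample come from $g\{(x-c)/\lambda\}/\lambda$. Then every sequence of selectors $\tilde h$, even one constructed with knowledge of $g$, satisfies
$$\lim_{b\to\infty}\liminf_{n\to\infty}\ \sup_{|c|+|\log\lambda|\le bn^{-1/2}}\ nE_{c,\lambda}(\tilde h/h_{MISE}-1)^2\ \ge\ \sigma^2(g).$$
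The right side is the limiting variance of the plug-in selector in (2.2).

**Corollary 3.2.** Over infinitely differentiable densities with compact support, the supremum of $e(f)$ equals one and is not attained.

**Remark 3.1.** An efficient density has $E|X|^{p-1}=\infty$. Hence no normal mixture with finitely many components is efficient. When sampling from $g_p$, the pilot scale should be estimated by the interquartile range, since the variance is infinite.

**Remark 3.2.** Part 3 of Theorem 3.1 shows that some restriction on $p$ is necessary in Theorem 3.2. The constant $300$ is crude. We have not determined which exponents above $2$ occur, nor whether asymmetric efficient densities exist.

### 3-2. Proofs

Equation (3.1) is preserved by the reflection $F(x)\mapsto F(-x)$ and by the dilations $F(x)\mapsto b^{-4}F(bx)$, $b>0$. Along any positive solution, the function
$$H=\tfrac12F''^2-F'F'''+pF$$
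satisfies
$$H'=-xF'^2/F. \tag{3.2}$$

In order to prove the theorems, we first determine the behavior of bounded solutions at infinity.

**Lemma 3.1.** Let $p>1$, and let $F$ be a positive solution of (3.1) on $[0,\infty)$ with $F$ and $F''$ bounded. Then $F(x)=Ax^{-p}\{1+O(x^{-3})\}$ for some $A>0$, and $F\in\mathcal W^6(0,\infty)$.

**Proof of Lemma 3.1.** By interpolation, $F'$ is also bounded. Equation (3.1) says that $\{\log(x^pF)\}'=F^{(4)}/x$. Integrating by parts, we find a constant $A>0$ such that
$$\log\frac{x^pF}{A}=\frac{F'''}x+\frac{F''}{x^2}+\frac{2F'}{x^3}+\frac{6F}{x^4}-24\int_x^\infty \frac{F(y)}{y^5}\,dy .$$
Put $\varphi=Ax^{-p}$, $w=F-\varphi$ and $\zeta=\log(F/\varphi)$. Then $w\zeta\ge0$, and
$$w'''=x\zeta-r,\qquad r=\frac{w''}{x}+\frac{2w'}{x^2}+\frac{6w}{x^3}-24x\int_x^\infty\frac{w(y)}{y^5}\,dy+O(x^{-p-3}). \tag{3.3}$$

Let $\|\cdot\|$ and $\|\cdot\|_*$ denote the $L^2$ norms on $(x,x+1)$ and $(x-1,x+2)$. Let $T$ and $T_*$ be the integrals of $y\,w(y)\zeta(y)$ over the same two intervals. We write $v=\mathcal O(x^{-k})$ when $\|v\|=O(x^{-k})$; such a bound also holds for $\|v\|_*$.

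Take a translate $\chi\ge 0$ of a fixed smooth function, equal to one on the smaller interval and supported in the larger. Since
$$\int\chi ww'''=-\tfrac32\int\chi'ww''+\tfrac14\int\chi'''w^2,$$
multiplying (3.3) by $\chi w$ gives
$$T\le C\|w\|_*\big(\|w\|_*+\|w''\|_*+\|r\|_*\big). \tag{3.4}$$

Next,
$$\int\chi w''^2=-\int\chi w'w'''+\tfrac12\int\chi''w'^2,$$
and
$$w'\zeta=\{\varphi(\zeta e^\zeta-e^\zeta+1)\}'+\varphi'(e^\zeta-1-\zeta).$$
The quantities $\varphi(\zeta e^\zeta-e^\zeta+1)$ and $\varphi(e^\zeta-1-\zeta)$ are nonnegative, and their sum is $w\zeta$. One integration by parts therefore gives $|\int\chi\, y\,w'\zeta|\le CT_*$. By (3.3),
$$\|w''\|^2\le C\big(T_*+\|w'\|_*^2+\|r\|_*^2\big). \tag{3.5}$$
Finally, by the mean value theorem,
$$w^2\le\max(F,\varphi)\,w\zeta, \tag{3.6}$$
so that $\|w\|^2\le CT/x$.

Suppose that $w,w',w''$ are $\mathcal O(x^{-k})$ for some $0\le k\le p+3$. This is true for $k=0$. Then $r=\mathcal O(x^{-k-1}+x^{-p-3})$. From (3.4) we get $T=O(x^{-2k})$, and hence $w=\mathcal O(x^{-k-1/2})$. A second use of (3.4) gives $T=O(x^{-2k-1/2})$. The interpolation inequality $\|w'\|^2\le C(\|w\|\|w''\|+\|w\|^2)$ gives $w'=\mathcal O(x^{-k-1/4})$. By (3.5), we may therefore replace $k$ by $\min(k+\frac14,\,p+3)$.

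After finitely many steps we reach $k=p+3$. Sobolev's inequality then gives $w=O(x^{-p-3})$, which is the stated expansion.

Now $\max(F,\varphi)=O(x^{-p})$, so (3.4) and (3.6) give $\|w\|^2\le Cx^{-2p-4}\|w\|_*$. Finitely many iterations yield $w=\mathcal O(x^{-2p-3})$. Hence $\zeta=\mathcal O(x^{-p-3})$, and (3.3) gives $w'''=\mathcal O(x^{-p-2})$.

It follows that $w/\varphi$ and its first three derivatives are $\mathcal O(x^{-2})$. By Sobolev's inequality, the same bound holds pointwise up to the second derivative. Thus $\zeta',\zeta'',\zeta'''$ are $\mathcal O(x^{-2})$. Since $F^{(4)}=x\zeta'$, the functions $F^{(4)},F^{(5)},F^{(6)}$ are $\mathcal O(x^{-1})$ and hence square integrable. The lower derivatives are square integrable by the bounds on $w$. ∎

**Proof of Theorem 3.1.** *The inequality.* Write $R=R(f'')=\int ff^{(4)}$, and suppose that $I_c(f)<\infty$. By the Cauchy–Schwarz inequality, $(x-c)f'$ and $(x-c)f'f^{(4)}$ are integrable.

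We have $f'f^{(4)}=(f'f'''-\frac12f''^2)'$, and the function in parentheses is integrable with integral $-\frac32R$. Integration by parts gives
$$\int(x-c)f'=-1,\qquad\int(x-c)f'f^{(4)}=\tfrac32R.$$
The boundary terms vanish along suitable sequences, because $\liminf|xv(x)|=0$ at both ends for every integrable $v$. Consequently
$$Es_c(X)=0,\qquad \mathrm{Cov}\{f^{(4)}(X),s_c(X)\}=\tfrac52R. \tag{3.7}$$
The Cauchy–Schwarz inequality now gives $\sigma^2(f)I_c(f)\ge1$, and so $e(f)\le1$.

Equality holds exactly when, for some $c$ and some $\kappa>0$,
$$f^{(4)}-R=\kappa s_c\quad\text{on }\{f>0\}.$$
This is (3.1) on $\{F>0\}$, with $p=1+R/\kappa$. By (3.7), $\kappa I(f)=\frac52R$, which proves part 1.

Conversely, suppose that $F$ is a positive solution of (3.1). Then $\kappa s_c=f^{(4)}-\kappa(p-1)$, so $I_c(f)<\infty$. Taking expectations gives $R=\kappa(p-1)$, and equality holds.

*Positivity and part 2.* Let $f$ be efficient. On $\{F>0\}$ we have $(\log F)'=(F^{(4)}-p)/x$, and the right side is integrable near every nonzero point. Hence no component of $\{F>0\}$ has a finite endpoint other than $0$.

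Suppose that $F$ has a zero. Then $F(0)=F'(0)=0$, and after a reflection $F>0$ on $(0,\infty)$. Since $H$ vanishes at infinity, (3.2) gives $\frac12F''(0)^2=H(0)>0$. Thus $F''(0)>0$, and $F$ is positive on both half lines.

Reflecting again if necessary, assume that $F'''(0)\ge0$. Then $F'>0$ just to the right of $0$. As long as $F'>0$, we have $F^{(4)}\ge p$, so $F'''$ and $F''$ are positive and $F'$ increases. This makes $F$ unbounded, a contradiction.

Therefore $F>0$ everywhere. It is analytic because it solves an analytic differential equation. Lemma 3.1, applied on both sides, completes the proof of part 2.

*Part 3.* Suppose that $p\ge300$. Put $V=F/p$ and
$$L=H/p^2=\tfrac12V''^2-V'V'''+V.$$
Then
$$V^{(4)}=1+\frac{xV'}{pV},\qquad L'=-\frac{xV'^2}{pV}.$$
The function $L$ has a positive maximum at $0$. By dilation and reflection, assume that $L(0)=1$ and $V'''(0)\ge0$.

Evaluating $L$ where $V$ and $|V''|$ are largest gives $V\le1$ and $|V''|\le\sqrt2$. By (2.1), $V'^2\le2\sqrt2\,V$. Hence
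$$L(x)\ge1-\sqrt2\,x^2/p>\tfrac12,\qquad 0\le x\le10. \tag{3.8}$$
Integrating the equation and using $\log V\le0$, we also obtain
$$V'''(x)\ge x\{1+p^{-1}\log V(x)\},\qquad x\ge0. \tag{3.9}$$
Since $0<V\le1$, a second difference shows that $|V''|\ge\frac12$ cannot hold throughout an interval of length $4$.

First suppose that $V'''>0$ on $(0,10]$. Then $V''$ is increasing there, so the last observation gives $|V''|\le\frac12$ on $[4,6]$. Thus $0<V'''(x)\le\frac12$ at some $x\in(4,6)$. By (3.9), $V(x)\le e^{-7p/8}$. This gives
$$L(x)\le\tfrac18+\tfrac12\{2\sqrt2\,V(x)\}^{1/2}+V(x)<\tfrac12,$$
contrary to (3.8).

Otherwise, since $V^{(4)}(0)=1$, the function $V'''$ has a first positive zero $x_1\le10$. There $V^{(4)}\le0$, so $V'(x_1)<0$. By (3.9), $V(x_1)\le e^{-p}$, and (3.8) then gives $|V''(x_1)|>\frac34$.

If $V''(x_1)<0$, then $xV'/V$ decreases to the right of $x_1$ as long as $V''<0$. This keeps $V^{(4)}\le0$ and $V'''\le0$. Hence $V''\le V''(x_1)<0$ on $[x_1,\infty)$, which is impossible for a positive function.

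If $V''(x_1)>\frac34$, let $x_2$ be the first later point at which $V''=\frac12$. Then $x_2\le14$. On $[x_1,x_2]$ we have $V(x)\ge(x-x_*)^2/4$, where $x_*$ minimizes $V$ on that interval. By (3.9),
$$\frac14<-\int_{x_1}^{x_2}V'''\le\frac{14}p\int_{-\infty}^\infty\log^+\frac{4e^{-p}}{t^2}\,dt=\frac{112\,e^{-p/2}}p,$$
which is false. Thus $p<300$.

*Part 4.* Let $F_1,F_2$ correspond to efficient densities with the same $p$ and the same ratio of tail constants. A dilation multiplies both tail constants by $b^{-4-p}$, so we may assume that $F_1/F_2\to1$ at both ends.

Put $w=F_1-F_2$ and $\zeta=\log(F_1/F_2)$. Subtracting the two equations gives $w^{(4)}=x\zeta'$. Define
$$\psi(x)=\int_0^1w(tx)\,dt,\qquad\text{so that}\qquad x\psi(x)=\int_0^xw .$$
By Minkowski's inequality, $\psi\in\mathcal W^4$. Also $x\psi$ is bounded, and $\zeta\to0$ at both ends. Therefore
$$\int\psi w^{(4)}=\int x\psi\,\zeta'=-\int w\zeta .$$
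On the other hand, $w''=x\psi'''+3\psi''$, and so
$$\int\psi w^{(4)}=\int\psi''w''=\tfrac52\int\psi''^2\ge0 .$$
Since $w\zeta>0$ wherever $w\ne0$, we conclude that $F_1=F_2$. Applying this to $F(x)$ and $F(-x)$ proves the assertion about symmetry. ∎

The main step toward Theorem 3.2 is to exclude solutions that come down to zero tangentially. The restriction $p\le 2$ is used only here.

**Lemma 3.2.** Let $1<p\le2$ and $0<X<\infty$. There is no positive solution of (3.1) on $[0,X)$ with $F''$ bounded and
$$F'(0)=F'''(0)=0,\qquad F(X-)=F'(X-)=0 .$$

**Proof of Lemma 3.2.** Suppose that there is one. By dilation, take $X=1$.

Put $Q=F'^2-FF''$. Then
$$Q''=F''^2-FF^{(4)}=F''^2-pF-xF'$$
is bounded. Also $Q=O\{(1-x)^2\}$, so $Q(1-)=Q'(1-)=0$. Taylor's formula and one integration by parts give
$$Q(x)=\int_x^1\Big[(y-x)F''(y)^2+\{(2-p)y+(p-1)x\}F(y)\Big]dy>0 .$$
Thus $\log F$ is strictly concave. Since $F'(0)=0$, the function $F^{(4)}=p+xF'/F$ is strictly decreasing on $[0,1)$.

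Let $G(z)=F(\sqrt z)$. Using $F'(0)=F'''(0)=0$, we find
$$G''(x^2)=\frac{xF''(x)-F'(x)}{4x^3}=\frac18\int_0^1(1-t^2)F^{(4)}(tx)\,dt . \tag{3.10}$$
Hence $G''$ is strictly decreasing. As $G(1-)=G'(1-)=0$, we may write
$$G(z)=(1-z)^2\rho(z),\qquad\rho(z)=\int_0^1t\,G''\{z+t(1-z)\}\,dt .$$
The function $\rho$ is positive and strictly decreasing. Therefore
$$\frac{xF'(x)}{F(x)}\le-\frac{4x^2}{1-x^2},$$
with strict inequality on a set of positive measure. Letting $x\uparrow1$ in (3.10) and using monotone convergence, we obtain
$$G''(1-)<\frac18\int_0^1\{p(1-t^2)-4t^2\}\,dt=\frac{p-2}{12}\le0 .$$
Then $\rho(1-)=G''(1-)/2<0$, a contradiction. ∎

**Proof of Theorem 3.2.** For $\beta\in\mathbb R$, let $F$ solve (3.1) with
$$F(0)=1,\qquad F'(0)=0,\qquad F''(0)=-\beta,\qquad F'''(0)=0,$$
and let $[0,X)$ be its maximal interval of existence as a positive solution.

*Choice of $\beta$.* If $H$ is negative at some point, then by (3.2) it stays negative. From that point on $F'F'''>0$, so $F'$ keeps its sign. Let $B_+$ be the set of $\beta$ for which $H<0$ and $F'>0$ at some point, and define $B_-$ in the same way with $F'<0$. These sets are disjoint. They are open by continuous dependence on the initial values.

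For $\beta=0$, we have $F^{(4)}\ge p$ and $F'>0$ on $(0,X)$. Hence $0\notin B_-$.

Now let $\beta>(6p/5)^{1/2}$. As long as $F'\le0$, we have $F^{(4)}\le p$, and so
$$F''\le-\beta+px^2/2,\qquad F\le1-\beta x^2/2+px^4/24 .$$
The first bound keeps $F'$ negative up to $x=(2\beta/p)^{1/2}$, where the second bound is negative. Thus $F'<0$ on all of $(0,X)$, and $\beta\notin B_+$.

By connectedness, some $\beta$ belongs to neither set. For this value, $0\le H\le H(0)$ on $[0,X)$, and
$$\int_0^X xF'^2/F\le H(0). \tag{3.11}$$

*Bounds on the solution.* If $X<\infty$, then (3.11) shows that $\sqrt F$ has a finite limit at $X$. If this limit were positive, $F^{(4)}$ would be integrable near $X$, and the solution could be continued. Hence $F(X-)=0$. Moreover, $F'$ cannot stay below a negative constant near $X$, since the integral in (3.11) would then diverge. If $X=\infty$, then (3.11) and the Cauchy–Schwarz inequality give $F=O(\log x)$.

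Put $M=\{2H(0)\}^{1/2}$. At every zero of $F'''$, including $x=0$, we have $|F''|\le M$. If $|F''|$ exceeded $M$, there would be a point at which $|F''|>M$ and $F''F'''>0$, and both inequalities would persist up to $X$. We rule this out in each case.

- If $X=\infty$, then $F''>M$ contradicts $F=O(\log x)$, and $F''<-M$ contradicts positivity.
- If $X<\infty$ and $F''<-M$, concavity keeps $F'$ below a negative constant near $X$, which was excluded above.
- If $X<\infty$ and $F''>M$, convexity and $F(X-)=0$ give $F'<0$. Since $F'''>0$, we get $H>F''^2/2>H(0)$, which is impossible.

Therefore $|F''|\le M$ on $[0,X)$.

If $X$ were finite, $F'(X-)$ would now exist and would equal zero, contrary to Lemma 3.2. Hence $X=\infty$.

At every zero of $F'$ we have $F\le H(0)/p$. If $F$ exceeded this level, it would be increasing from some point on. Then $F^{(4)}\ge p$ from that point on, contrary to the bound on $F''$. Thus $F$ is bounded.

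*Conclusion.* By Lemma 3.1, $F(x)\sim Ax^{-p}$ and $F\in\mathcal W^6(0,\infty)$. The even extension of $F$ solves (3.1) on the whole line, and it is integrable because $p>1$. Hence $g_p=F/\int F$ belongs to $\mathcal D$ and is efficient by Theorem 3.1. Uniqueness follows from part 4 of that theorem. ∎

**Proof of Corollary 3.1.** The density $g$ is positive and smooth, and its location-scale family has a finite, nonsingular and continuous information matrix. The family is therefore differentiable in quadratic mean (van der Vaart (1998), Lemma 7.6).

The statistic $\tilde\lambda=\tilde h/h_{MISE}(g)$ is an estimator of $\lambda$, and $\tilde h/h_{MISE}=\tilde\lambda/\lambda$. In such a family, the local asymptotic minimax theorem (van der Vaart (1998), Theorem 8.11) bounds the normalized quadratic risk from below by the corresponding diagonal entry of the inverse information matrix. That entry is $1/I(g)=\sigma^2(g)$. ∎

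**Proof of Corollary 3.2.** Take $g=g_2$. Let $\chi$ be a smooth function with compact support, with $0\le\chi\le1$ and $\chi=1$ near $0$. Put $v_b(x)=g(x)\chi(x/b)$ and $f_b=v_b/\int v_b$.

As $b\to\infty$, we have $f_b\to g$ in $\mathcal W^4$ and uniformly, so $\sigma^2(f_b)\to\sigma^2(g)$. By (2.1), the ratio $\chi'^2/\chi$ is bounded, and therefore
$$x^2v_b'^2/v_b\le2x^2g'^2/g+Cg .$$
Dominated convergence gives $I_0(f_b)\to I_0(g)=1/\sigma^2(g)$. Since $I(f_b)\le I_0(f_b)$ and $e(f_b)\le1$, it follows that $e(f_b)\to1$. The supremum is not attained, because efficient densities are positive everywhere. ∎

## 4. Numerical Comparison

To indicate the size of the effect, Table 1 lists the two variances for several densities. The first three rows are obtained by direct integration, and the last two follow from Theorems 3.1 and 3.2. No simulation is involved.

**Table 1.** Asymptotic Variances of the Plug-in Selector and of the Best Selector with Known Shape.

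| Density | $\sigma^2(f)$ | $1/I(f)$ | $e(f)$ |
|---|---|---|---|
| Cauchy | 20.08 | 2 | 0.100 |
| Normal | 1.689 | 1/2 | 0.296 |
| Proportional to $(1-x^2)_+^4$ | 0.592 | 1/3 | 0.563 |
| $g_{3/2}$ | 4/5 | 4/5 | 1 |
| $g_2$ | 2/5 | 2/5 | 1 |

Power tails are necessary for full efficiency, but they are far from sufficient. The Cauchy density and $g_2$ have the same tail exponent. Knowledge of the shape reduces the asymptotic variance by a factor of about ten for the first, and does not reduce it at all for the second. The plug-in selector is also more accurate at $g_2$ than the correctly specified normal reference rule is at the normal density.
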